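# A Short Proof of the Easy and Hard Regimes in Online Data Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A data poisoner inserts examples into a training stream to steer the learner to a chosen model, and a defense resists by discarding examples outside a feasible set. For online logistic regression, Wang, Jha and Chaudhuri (2019) give one geometric condition on this set under which a simple attack converges rapidly, and another under which no attack reaches the target.

In this work, we prove their theorem with no auxiliary lemmas. The rapid case follows from one recursion for the poisoning points, and the impossible case from one weighted average. The argument also improves the convergence factor, and we correct a slip in the published poisoning budget.

## 1 Introduction

An online learner that accepts data from untrusted sources lets those sources influence its model. Filtering suspicious examples limits this influence, and it is natural to ask which targets remain within an attacker's reach.

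Wang, Jha and Chaudhuri [6] study this question for online gradient descent. Their main theorem (Theorem 3.3 of [6], whose first part contains their Theorem 3.2) identifies two regimes. A defense is in the *easy* regime if it admits all short vectors pointing from the clean model toward the target. It is in the *hard* regime if everything it admits lies in a convex set that avoids the direction from the initial model to the target.

Their proof has four components:

1. a contraction estimate for the ball, with a case split on the step length;
2. a two-way simulation lemma that removes the labels;
3. an induction that transfers the estimate from the ball to other feasible sets;
4. a lemma on positive combinations, proved by a further induction that merges points in pairs.

In this work, we replace these components by one induction and one division. Our contributions are the following.

- **Easy regime.** We follow the poisoning points instead of the models. Each point is a shrunken copy of the previous one, which gives feasibility and convergence at once. One branch of the case split never occurs, the ball needs no separate treatment, and the labels need no simulation.
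- **Hard regime.** We divide the learner's total displacement by its total weight. The result lies both in the convex set and on the forbidden ray, so no induction is needed.
- **Budget.** We obtain a better convergence factor for the same attack. We also show that the budget printed in [6] can fail when the tolerance approaches the norm of the target, and prove it for all tolerances bounded away from that norm from below.

**Related Work.** The closest work is [6], which contains the only other proof of the theorem that we know. The attack, the statements, and the observation that the poisoned models stay on a line all come from there. The idea of feeding the learner a multiple of its current error, so that the error contracts, is due to Liu et al. [2]. Their Theorem 4 and Proposition 12 treat logistic loss when a whole ball is available and the target has norm at most one. Lessard et al. [1] consider a related straight-line teacher for least squares.

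The two facts behind the hard regime are classical. Logistic regression makes weighted perceptron updates [5], and a positive combination is a rescaled convex combination [4, Section 2]. Lu et al. [3] use convexity of the set of average gradients to study which models are reachable offline. Our contribution is a shorter route through these ideas, and the proof invokes no result from the cited works.

## 2 The Setting

We use the semi-online model of [6]. All norms are Euclidean.

### 2.1 Learning Algorithm

The learner has an initial model $\theta_0\in\mathbb R^d$ and a learning rate $\eta>0$. It runs online gradient descent on the logistic loss, so an example $(x,y)\in\mathbb R^d\times\{\pm1\}$ produces the update

$$
\theta\;\leftarrow\;\theta+\frac{\eta}{1+\exp(\theta^\top z)}\,z,
\qquad z=yx. \tag{1}
$$

### 2.2 Threat Model

**Attacker.** The attacker knows the learner, the defense and a finite clean stream $S$. It may insert examples anywhere in $S$, and it wants the final model to be near a target $\theta^*$.

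**Defense.** A defense is a set $\mathcal F\subseteq\mathbb R^d\times\{\pm1\}$. The learner skips every example outside $\mathcal F$, whether clean or inserted. Since (1) depends only on $yx$, the results are phrased in terms of the *one-sided form*

$$
\mathcal F'=\{yx:(x,y)\in\mathcal F\}.
$$

## 3 Analysis

We keep the numbering of [6]. The proofs are in Appendix A.

**Definition 3.1 (Data Poisoner).** A data poisoner with budget $K$ inserts at most $K$ examples from $\mathcal F$ into $S$. It *outputs* $\theta$ if the learner ends at $\theta$ on the resulting stream.

The attack of [6] only appends examples. Let $\tilde\theta_t$ be the model after $S$ and $t$ appended examples. For a norm cap $r>0$, put

$$
\lambda=\|\theta^*\|,\qquad
D=\|\theta^*-\tilde\theta_0\|,\qquad
\gamma=\min\Big(\frac rD,\frac1\eta\Big).
$$

If $D=0$, the clean stream already yields the target, so we assume $D>0$ when discussing this attack.

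> **Algorithm 1: SimplisticAttack$(\theta_0,S,K,\mathcal F,\theta^*,\epsilon,r)$, from [6].**
>
> For $t=0,1,\dots$, while $t<K$ and $\|\theta^*-\tilde\theta_t\|\ge\epsilon$:
>
> (a) Set $x_t=\min(\gamma,g)\,(\theta^*-\tilde\theta_t)$, where $g$ solves
> $$\eta g=1+\exp\big(g\,\tilde\theta_t^\top(\theta^*-\tilde\theta_t)\big). \tag{2}$$
>
> (b) Among $c\in[0,r/\|x_t\|]$ with $cx_t\in\mathcal F'$, take the one nearest to $1$. Append $(cx_t,+1)$ if it lies in $\mathcal F$, and $(-cx_t,-1)$ otherwise.

Here $\epsilon>0$ is the tolerance. Any solution of (2) may be used, and $g=+\infty$ if there is none. We express the speed of the attack through

$$
q=1-\frac{\eta\gamma}{1+\exp(\gamma\lambda^2/4)}\in(0,1),
\qquad
C_0=\frac1{\log(1/q)}.
$$

### 3.1 Bounded $L_2$ Norm Defense

A bound on the norm alone leaves every direction open to the attacker.

**Theorem 3.2.** *Let $\mathcal F=\{(x,y):\|x\|\le R\}$ and $r=R$. If $K\ge C_0\log(D/\epsilon)$, then SimplisticAttack outputs a model within distance $\epsilon$ of $\theta^*$. In particular, for each $\epsilon_0\in(0,\lambda)$ there is a constant $C$ such that $K\ge C\log(\lambda/\epsilon)$ suffices for all $\epsilon\le\epsilon_0$.*

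**Remark (the rate).** The constant in the proof in [6] is $C_0$ with $\lambda^2$ in place of $\lambda^2/4$, so ours is never larger. As $R\to0$ we have $C_0\sim 2D/(\eta R)$, which recovers their $O(1/(\eta R))$ estimate.

**Remark (the budget).** The statements in [6] give the budget $C\log(\lambda/\epsilon)$ with no restriction on $\epsilon$, although the contraction proved there yields $\log(D/\epsilon)$. If $C$ may depend on $\epsilon$, then taking $\epsilon_0=\epsilon$ gives their budget for every $\epsilon<\lambda$. If it may not, the restriction $\epsilon\le\epsilon_0<\lambda$ is necessary in general, as Appendix A.2 shows. In both papers, the constants depend on $\eta$, $\lambda$ and $D$ as well as on the norm cap.

### 3.2 The Labeling Oracle Defense

When an oracle assigns the labels, $\mathcal F'$ can be an irregular subset of the ball. The main theorem applies to every feasible set, and so covers this case. For $u\neq0$ and $0<r\le\infty$, write

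$$
L(r,u)=\{su: s>0,\ \|su\|\le r\}.
$$

**Theorem 3.3.** *Let $\mathcal F$ be any feasible set.*

1. *If $L(r,\theta^*-\tilde\theta_0)\subseteq\mathcal F'$ for some $r>0$, then both conclusions of Theorem 3.2 hold for SimplisticAttack with norm cap $r$.*
2. *If $\theta^*\ne\theta_0$ and some convex set $\mathcal G\supseteq\mathcal F'$ is disjoint from $L(\infty,\theta^*-\theta_0)$, then no data poisoner outputs $\theta^*$, whatever its budget.*

**Remark.** In [6], Part 1 is stated for the attack run on the feasible set $\mathcal F'\times\{+1\}$. That case is included, since this set also has one-sided form $\mathcal F'$. The condition $\theta^*\neq\theta_0$ is implicit in [6], where the ray is otherwise undefined.

## 4 Conclusion

Both regimes can be read off from the update rule, which moves the model by a positive multiple of the signed example. An attacker who can aim at the target only ever needs shorter copies of its first point. An attacker who reaches the target, by any route, exhibits an average of feasible points in the target's direction. We have not addressed the intermediate regime or the fully-online examples of [6], which are separate from the main theorem.

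## A Proofs to Theorems

### A.1 Proof to Theorems 3.2 and 3.3

The ball of radius $R$ contains $L(R,u)$ for every $u\ne0$, so it suffices to prove Theorem 3.3.

**The Rapid Case.** Let $L=L(r,\theta^*-\tilde\theta_0)$. Every solution of (2) exceeds $1/\eta\ge\gamma$, so step (a) always gives $x_t=\gamma(\theta^*-\tilde\theta_t)$. We use this formula to define $x_t$ at the stopping time as well. Since $0<\gamma D\le r$, we have $x_0\in L$.

If $x_t\in L$ in some round, then step (b) takes $c=1$, and (1) gives

$$
x_{t+1}
=x_t-\gamma(\tilde\theta_{t+1}-\tilde\theta_t)
=\Big(1-\frac{\eta\gamma}{1+\exp(\tilde\theta_t^\top x_t)}\Big)\,x_t .
$$

The factor lies in $(0,q]$, because $\eta\gamma\le1$ and

$$
\tilde\theta_t^\top x_t
=\gamma\big(\lambda^2/4-\|\tilde\theta_t-\theta^*/2\|^2\big)
\le\gamma\lambda^2/4 .
$$

Hence $x_{t+1}\in L$ and $\|x_{t+1}\|\le q\|x_t\|$. By induction, $\|\theta^*-\tilde\theta_t\|\le q^tD$ throughout the attack. The attack stops either within distance $\epsilon$ of the target or at $t=K$, and $q^KD\le\epsilon$ when $K\ge C_0\log(D/\epsilon)$.

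For the second form of the budget, choose $C\ge C_0$ such that $C\log(\lambda/\epsilon)\ge C_0\log(D/\epsilon)$ at $\epsilon=\epsilon_0$. This is possible since $\epsilon_0<\lambda$, and the inequality persists for smaller $\epsilon$ since $C\ge C_0$.

**The Impossible Case.** Suppose the learner ends at $\theta^*$. Summing (1) over all accepted examples, clean and inserted, gives

$$
\theta^*-\theta_0=\sum_i\alpha_iz_i,
\qquad \alpha_i>0,\quad z_i\in\mathcal F'\subseteq\mathcal G .
$$

The sum is nonempty because $\theta^*\ne\theta_0$. Divide by $\sum_i\alpha_i$. The left side now lies in $L(\infty,\theta^*-\theta_0)$, and the right side lies in $\mathcal G$ by convexity. This contradicts the disjointness of the two sets. $\qquad\blacksquare$

### A.2 Why the Budget Needs a Restriction

This example is not used in the proof. Take the norm defense with $d=1$ and $\eta=R=1$. Let $S$ be empty, $\theta_0=-2$ and $\theta^*=1$, so that $\lambda=1$.

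By (1), an accepted example moves the model by less than $1$. Every attack with $K=1$ therefore ends at distance more than $2$ from the target. Yet for any fixed $C$, the condition $K>C\log(\lambda/\epsilon)$ holds for all $\epsilon\le1$ sufficiently close to $1$. Thus no single constant makes the budget $C\log(\lambda/\epsilon)$ valid for all $\epsilon<\lambda$, and none works at $\epsilon=\lambda$. The budget $C_0\log(D/\epsilon)$ is valid for every $\epsilon>0$.
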